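# A RISK-ORDERED NET PROOF OF THE DPI GENERALIZATION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) used the data processing inequality (DPI) for Rényi divergence to prove a uniform generalization bound for Lipschitz, sub-Gaussian losses. We show that this bound, with identical constants, follows from a union bound over a net whose points are picked in decreasing order of population risk. This order removes the discretization error of the population risk, and with it the factor of two that the usual covering proof loses. The proof takes less than a page and uses no divergence and no distribution over hypotheses. It also handles sub-exponential losses and arbitrary hypothesis spaces in $\mathbb R^d$.

## 1 INTRODUCTION

A uniform generalization bound compares training loss with expected loss for all hypotheses at once, so it applies to the output of any learning algorithm. When such a bound is to be evaluated numerically, its constants matter, and a simpler proof should preserve them.

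Let $\mathcal W\subseteq\mathbb R^d$ be a hypothesis space, let $\ell:\mathcal W\times\mathcal Z\to\mathbb R$ be a loss, and let $S=(Z_1,\dots,Z_n)$ consist of independent copies of a data point $Z$. The population and empirical risks are

$$L(w):=\mathbb E[\ell(w,Z)],\qquad \hat L(S,w):=\frac1n\sum_{i=1}^n\ell(w,Z_i).$$

The main theorem of Anonymous (2026) bounds $|L(w)-\hat L(S,w)|$ explicitly, for all $w$ and all values of a scale parameter simultaneously. Our proof rests on one observation. A net used in a union bound must not depend on the sample, but it may depend on the unknown function $L$.

This note contributes the following:

- A short, self-contained proof of that theorem, with the same assumptions, constants and quantifiers. Its only lemma is the usual greedy construction of a net, run with the riskiest hypothesis first.
- An extension, by the same proof, to the case where the assumptions hold only on a subset of $\mathbb R^d$.

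### 1.1 Related Works

Theorems 1 and 2 below, for $\mathcal W=\mathbb R^d$, are due to Anonymous (2026). Their proof builds on the change-of-measure inequalities of Esposito et al. (2021) and Guan et al. (2025).

Covering arguments for losses that are Lipschitz in a parameter are classical. Sutherland (2025) gives an elementary account, and Long & Sedghi (2020) apply them to convolutional networks. The elementary argument gives a bound of the same shape as Theorem 1 with worse constants (Section 3.2). We reuse two standard devices: counting separated points by volume (Wainwright, 2019, Chapter 5), and a weighted union bound over radii (Bartlett et al., 2017), with the weights of Anonymous (2026).

Selecting the largest remaining object and discarding its neighbors is familiar from the Vitali covering lemma and from the partitioning scheme of Talagrand (2005). The closest statistical idea we know is that of Luedtke & Ahmed (2008). In chance-constrained optimization, they divide the parameter set into slices on which the true constraint probability is nearly constant and cover each slice, paying for the number of slices. Ordering a single net avoids that cost. We have not seen the ordered net used for the present bound.

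## 2 MAIN RESULTS

Fix $p\in[1,\infty]$ and write $\overline W(w):=\max\{\lceil\|w\|_p\rceil,1\}$.

**Assumption 1.** *(Lipschitz Loss). For all $w,w'\in\mathcal W$ and $z\in\mathcal Z$,*
$$|\ell(w,z)-\ell(w',z)|\le C_{\ell,p}\|w-w'\|_p .$$

**Assumption 2.** *(Sub-Gaussian Loss). For all $w\in\mathcal W$ and $t\in\mathbb R$,*
$$\mathbb E\, e^{t(\ell(w,Z)-L(w))}\le e^{t^2\sigma_\ell^2/2}.$$

**Theorem 1.** *(Bound for Sub-Gaussian Loss). Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $w\in\mathcal W$ and every $\gamma\ge1$ satisfy*

$$\left|L(w)-\hat L(S,w)\right|\le\sqrt{\frac{2\sigma_\ell^2\left[d\log\left(\overline W(w)\sqrt{\gamma n}+1\right)+\log\frac{4\overline W(w)^2}{\delta}\right]}{n}}+\frac{2C_{\ell,p}}{\sqrt{\gamma n}}.\tag{1}$$

Taking $\mathcal W=\mathbb R^d$ gives exactly Theorem 1 of Anonymous (2026). Appendices A.1 and A.2 contain the whole proof. Assumption 2 enters only through a tail bound at a single hypothesis, so it is easy to replace.

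**Assumption 3.** *(Sub-Exponential Loss). There are $\nu_\ell,\alpha_\ell>0$ such that, for all $w\in\mathcal W$ and $|t|<1/\alpha_\ell$,*
$$\mathbb E\, e^{t(\ell(w,Z)-L(w))}\le e^{t^2\nu_\ell^2/2}.$$

**Theorem 2.** *(Bound for Sub-Exponential Loss). Let Assumptions 1 and 3 hold, let $\delta\in(0,1)$, and let $x=x(w,\gamma)$ denote the expression in square brackets in (1). With probability at least $1-\delta$, every $w\in\mathcal W$ and every $\gamma\ge1$ satisfy*

$$\left|L(w)-\hat L(S,w)\right|\le\frac{2C_{\ell,p}}{\sqrt{\gamma n}}+\begin{cases}\sqrt{2\nu_\ell^2x/n},& n\ge 2\alpha_\ell^2x/\nu_\ell^2,\\[2pt] 2\alpha_\ell x/n,& n<2\alpha_\ell^2x/\nu_\ell^2.\end{cases}\tag{2}$$

Appendix A.3 gives the one change that this requires.

### 2.1 Discussion

Allowing $\mathcal W\ne\mathbb R^d$ is useful in applications. In Anonymous (2026), the sub-exponential constants for regression are computed on an $\ell_1$ ball, and the Lipschitz constant for neural networks is computed under spectral-norm constraints. The DPI proof averages the loss over full balls of $\mathbb R^d$, which extend beyond these sets. Theorems 1 and 2 apply directly to the constrained sets.

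## 3 THE RISK-ORDERED NET AND COMPARISON WITH OTHER PROOFS

### 3.1 Proof sketch

Put $\beta=1/\sqrt{\gamma n}$ and consider the hypotheses of norm at most $k$. Pick one with the largest population risk, discard everything at distance less than $2\beta$ from it, and repeat. At most $(1+k/\beta)^d$ points are picked. A union bound shows that, with high probability, each picked point $v$ has $L(v)\le\hat L(S,v)+\varepsilon$, where $\varepsilon$ is the square root in (1) with $\overline W(w)=k$. If $w$ was discarded when $v$ was picked, then

$$L(w)\le L(v)\le\hat L(S,v)+\varepsilon\le\hat L(S,w)+\varepsilon+2C_{\ell,p}\beta .$$

This is one side of (1). The other side is the same statement for the loss $-\ell$.

### 3.2 Comparison with the covering and DPI-based proofs

**The usual covering proof** passes from $w$ to a net point by applying the Lipschitz condition to both $L$ and $\hat L$. With $(1+k/\beta)^d$ points, it therefore has remainder $4C_{\ell,p}\beta$. Halving the mesh restores the remainder but raises the count to $(1+2k/\beta)^d$. Neither choice gives (1).

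Nor can one simply quote a better covering estimate, because a $\beta$-net of size $(1+k/\beta)^d$ need not exist. A Euclidean disc requires asymptotically $\frac{2\pi}{\sqrt{27}}(k/\beta)^2$ points as $\beta\to0$ (Kershner, 1939). Our proof adds no step to the usual one. It specifies a choice that the greedy construction leaves open, and one of the two approximation terms disappears.

**The DPI-based proof** attains the constants in (1) as follows:

1. It selects a worst-case hypothesis as a function of the sample.
2. It places a uniform distribution around that hypothesis and a second one on a larger ball.
3. It compares the two resulting joint laws of sample and hypothesis by the DPI.
4. It computes their Rényi divergence and lets the order tend to infinity.

At infinite order, this can be rephrased more briefly as an application of Fubini's theorem to the volume of the random set of hypotheses with a large gap. Even in that form, it integrates over a continuum of hypotheses, approximates both risks, and needs the assumptions on whole balls.

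Our proof shares the volume ratio, the Chernoff bound and the sum over radii with that argument. It replaces the four steps above by a union bound over a fixed finite set.

**Remark 1.** The population risk is never approximated, so the Lipschitz constant is needed only in the last inequality of Section 3.1. Suppose only that Assumption 2 holds, $\mathcal W$ is closed and $L$ is continuous. Fix $\rho>0$, run Appendix A.2 with $\beta=\rho/2$, stop before step (c) of (4), and sum over $k$. With probability at least $1-\delta$, every $w\in\mathcal W$ then satisfies

$$L(w)\le\sup_{v\in\mathcal W:\ \|v-w\|_p<\rho}\hat L(S,v)+\sqrt{\frac{2\sigma_\ell^2\left[d\log\left(1+2\overline W(w)/\rho\right)+\log\frac{4\overline W(w)^2}{\delta}\right]}{n}}.$$

This has the form of the sharpness bound of Foret et al. (2021). Continuity of $L$ replaces their assumption that Gaussian perturbation does not decrease the population risk.

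## 4 LIMITATION AND FUTURE WORK

We have simplified the proof of (1) without changing its value, so the rate remains $\sqrt{\log n/n}$. The net depends on the data distribution and cannot be computed from the sample, although only its size enters the bound. We leave open whether ordering nets by risk also improves the constants in chaining arguments.

## APPENDIX

## A PROOFS

### A.1 Preliminary Definitions and Auxiliary Results

We may assume that $\mathcal W$ is closed, as it is when $\mathcal W=\mathbb R^d$. Otherwise, extend each $\ell(\cdot,z)$ to the closure by continuity. By Assumption 1 the limits are uniform in $z$, so the assumptions persist with the same constants.

The sets $K_k:=\{w\in\mathcal W:\|w\|_p\le k\}$ are then compact, and $L$ is continuous by Assumption 1.

**Lemma 1.** *(Risk-Ordered Net). For any $k,\beta>0$, there is a set $N\subseteq K_k$, not depending on $S$, with $|N|\le(1+k/\beta)^d$ and the following property: each $w\in K_k$ has some $v\in N$ with*

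$$\|w-v\|_p<2\beta\qquad\text{and}\qquad L(w)\le L(v).$$

*Proof.* Start with $K_k$. While points remain, add to $N$ a maximizer $v$ of $L$ among them, and delete the open ball of radius $2\beta$ around $v$. The remaining set stays compact, so the maximizer exists.

The chosen points are at least $2\beta$ apart. The open balls of radius $\beta$ around them are therefore disjoint, and they lie in the ball of radius $k+\beta$ around the origin. Comparing volumes gives $|N|\beta^d\le(k+\beta)^d$ at every stage. Hence the process stops, with all of $K_k$ deleted.

Given $w\in K_k$, let $v$ be the point whose ball deleted it. Since $w$ was still available when $v$ was chosen, $L(w)\le L(v)$. □

### A.2 Proof of Theorem 1

Fix an integer $k\ge1$ and a number $\gamma\ge1$, and set

$$\beta:=\frac1{\sqrt{\gamma n}},\qquad x:=d\log\left(1+\frac k\beta\right)+\log\frac{4k^2}{\delta},\qquad\varepsilon:=\sqrt{\frac{2\sigma_\ell^2x}{n}}.$$

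Then $b_k(\gamma):=\varepsilon+2C_{\ell,p}\beta$ is the right-hand side of (1) when $\overline W(w)=k$.

For a fixed $v\in\mathcal W$, Markov's inequality, independence and Assumption 2 give, with $t=\varepsilon/\sigma_\ell^2$,

$$P_S\left(L(v)-\hat L(S,v)>\varepsilon\right)\le e^{-nt\varepsilon+nt^2\sigma_\ell^2/2}=e^{-x}.\tag{3}$$

(If $\sigma_\ell=0$, the probability is zero.) Take $N$ from Lemma 1. Outside an event of probability at most $|N|e^{-x}\le\delta/(4k^2)$, every $v\in N$ satisfies $L(v)\le\hat L(S,v)+\varepsilon$. In that case, every $w\in K_k$ and its associated $v\in N$ satisfy

$$L(w)\overset{(a)}{\le}L(v)\overset{(b)}{\le}\hat L(S,v)+\varepsilon\overset{(c)}{\le}\hat L(S,w)+b_k(\gamma),\tag{4}$$

where (a) is Lemma 1, (b) is the bound just obtained, and (c) is Assumption 1 with $\|w-v\|_p<2\beta$. Thus

$$P_S\left(\sup_{w\in K_k}\left(L(w)-\hat L(S,w)\right)>b_k(\gamma)\right)\le\frac{\delta}{4k^2}.\tag{5}$$

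The supremum is measurable, since by continuity it can be taken over a countable dense set.

In (5), only the deterministic threshold depends on $\gamma$. As that threshold decreases to $\inf_{\gamma\ge1}b_k(\gamma)$, the events increase. Their union over all $\gamma\ge1$ therefore also has probability at most $\delta/(4k^2)$.

The loss $-\ell$ satisfies the same assumptions, so the same conclusion holds for $\hat L-L$. Summing over both signs and all $k$, the total failure probability is at most

$$2\sum_{k\ge1}\frac{\delta}{4k^2}=\frac{\pi^2}{12}\,\delta<\delta .$$

Outside these events, taking $k=\overline W(w)$ gives (1) for every $w\in\mathcal W$ and every $\gamma\ge1$. □

### A.3 Proof of Theorem 2

Repeat Appendix A.2 with $\varepsilon$ equal to the second summand of (2). Only the tail bound (3) needs to be checked. By Fatou's lemma, Assumption 3 extends to $|t|=1/\alpha_\ell$. The probability in (3) is thus at most $\exp(-nt\varepsilon+nt^2\nu_\ell^2/2)$ for all $0<t\le1/\alpha_\ell$.

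- If $n\ge2\alpha_\ell^2x/\nu_\ell^2$, take $t=\varepsilon/\nu_\ell^2=\sqrt{2x/(n\nu_\ell^2)}\le1/\alpha_\ell$. The exponent equals $-x$.
- Otherwise, take $t=1/\alpha_\ell$. The exponent equals $-2x+n\nu_\ell^2/(2\alpha_\ell^2)<-x$.

In both cases the probability is at most $e^{-x}$, and the rest of the proof is unchanged. □
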